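# Leaving the trainable pockets of a barren plateau

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barren plateaus can be avoided by drawing the angles of a hardware-efficient circuit near $0$ or $\pi$. This gives exponentially many trainable pockets, and training from different pockets has been seen to stop at different energies. We ask whether the center of a bad pocket is a local minimum at all. We prove that, for any Hamiltonian with polynomially many Pauli terms, a local minimum whose last polynomially many layers sit at such a center has nearly the true ground energy. This holds even if no small circuit prepares the ground state. For classical costs such as MaxCut we find the threshold depth up to a constant factor: ties aside, a center is a local minimum precisely when its bit string cannot be improved within $\Theta(L)$ consecutive qubits, where $L$ is the depth. At linear depth, every center is joined to the global optimum by a path that never goes uphill. The exits can nevertheless be extremely flat, and for 3-regular MaxCut true local minima accumulate at exponentially many bad centers up to exponential depth.

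## I. Introduction

Variational quantum algorithms face two well-known obstacles. Random initialization leads to barren plateaus [1], and the landscapes can hold many poor local minima [2–5]. Starting near the identity addresses the first [6, 7]. Kulshrestha *et al.* [8] recently showed that this remedy is far from unique, since every gate may be centered at $0$ or at $\pi$. In their MaxCut simulations, different choices ended at different energies. They concluded that the difficulty moves to choosing among exponentially many trainable pockets.

That conclusion raises a geometric question: is a bad pocket closed? The available theory says little about it. General guarantees against spurious minima require the circuit to move in every direction of its group [9–11], which takes at least $4^n-1$ parameters for a universal ansatz. The mode-connectivity analysis of Ref. [12] also assumes overparameterization. For MaxCut, Lee *et al.* [13] remove all local optima with $2^{n-1}-1$ commuting rotations. Closest to our setting, Sack *et al.* [14] show that padding a QAOA minimum with zero angles produces a saddle, provided the Hessian is nonsingular. At the MaxCut centers of Ref. [8], however, the Hessian has rank at most $2n$ at every depth.

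Here we answer the question by going beyond second order. Polynomially many nearly idle layers can move the state along any vector of a polynomial-order Krylov space that we construct, and this forces a local minimum to be almost a ground state. For the pocket centers, polynomial depth therefore achieves what exponential overparameterization guaranteed before. For classical costs, linear depth is sufficient and, in the worst case, necessary.

Several ideas have precedents. A local minimum with an unused subnetwork is known to be global in certain classical models [15]. Traps visible only to second order are studied in quantum control [16]. We borrow polynomial interpolation of circuits from worst-to-average-case reductions [17, 18], and the fermionic description of a chain of anticommuting Paulis is standard [19].

Section II fixes the setting. Section III states four theorems and illustrates them, and Sec. IV discusses their scope. The proofs are in the appendices.

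## II. Framework

### A. Parameterized quantum circuit

We use the ansatz of the MaxCut simulations in Ref. [8]. On a line of $n\ge2$ qubits, let $R_P(\varphi)=e^{-i\varphi P/2}$ and $V=\prod_{j<n}CZ_{j,j+1}$, and set

$$
U(\theta)=VR_L\cdots VR_1,\qquad R_l=\prod_{j=1}^nR_{Z_j}(\alpha_{l,j})R_{Y_j}(\beta_{l,j})R_{Z_j}(\gamma_{l,j}).
$$

The output is $\psi(\theta)=U(\theta)|0^n\rangle$ and the loss is $\mathcal L(\theta)=\langle\psi(\theta)|O|\psi(\theta)\rangle$. We write $E_0$ for the smallest eigenvalue of $O$. Angles are taken modulo $2\pi$, global phases are ignored, and local minima need not be strict. The letter $C$ denotes a sufficiently large universal constant.

### B. Pockets and their centers

**Definition 1 (Idle layers and centers).** Layer $l$ is *idle* if $\beta_{l,j}\in\{0,\pi\}$ for all $j$. Its $Z$ angles are arbitrary. A *center* is a point at which all layers are idle. It is a *Pauli center* if its $Z$ angles also lie in $\{0,\pi\}$.

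The initializations simulated in Ref. [8] are Gaussian perturbations of centers. Every center outputs a basis state $|z\rangle$.

For a diagonal cost $O=\sum_xE(x)|x\rangle\langle x|$, every center is a critical point. Its type will depend on the following lengths. Let $\operatorname{span}(x,z)$ be the number of sites in the shortest interval containing all positions where $x$ and $z$ differ.

**Definition 2 (Exit length).** For $z$ with $\Gamma:=E(z)-E_0>0$, let

$$
\ell(z)=\min_{x\ne z,\ E(x)\le E(z)}\operatorname{span}(x,z),\qquad \ell^*(z)=\min_{E(x)<E(z)}\operatorname{span}(x,z).
$$

If $\ell(z)\ge2$, let $\Delta>0$ be the minimum of $E(x)-E(z)$ over $0<\operatorname{span}(x,z)<\ell(z)$.

We always have $\ell(z)\le\ell^*(z)\le n$. The two lengths agree when no other string, except possibly the complement of $z$, has energy $E(z)$.

### C. Three questions about pockets

There are three senses in which a pocket might be closed. *Is its center a local minimum?* *Must the loss rise on the way to a better center?* *Can a gradient method stay inside it forever?* We will see that these questions have different answers over a wide range of depths.

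## III. Analytical results

### A. Local minima with idle layers

Our first result, proved in Appendix B, holds for arbitrary observables.

**Theorem 1.** *There is a polynomial $L_0$ with the following property. Let $O=\sum_{g=1}^Nh_gP_g$ be a real combination of Pauli strings, let $\Lambda=\sum_g|h_g|$, and let $\epsilon>0$. Suppose that $\theta$ is a local minimum of $\mathcal L$ whose last $L_0(n,N,\Lambda/\epsilon)$ layers are idle. Then $\psi(\theta)$ is an eigenvector of $O$ and*

$$
\mathcal L(\theta)\le E_0+\epsilon .
$$

The earlier layers are unrestricted. The theorem thus covers all pocket centers, and any warm start to which idle layers have been appended. If the two lowest distinct eigenvalues of $O$ differ by more than $\epsilon$, then $\psi(\theta)$ is an exact ground state.

The comparison is with the true ground energy, which the ansatz may be unable to reach. This is possible because a descent direction need not be a preparable state. Tangent vectors can be added with arbitrarily large coefficients, and such sums implement nonunitary energy filters.

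**Example 1 (Identity initialization).** Let $H$ be a local Hamiltonian whose ground energy is promised to be either at most $a$ or at least $b\ge a+1/\mathrm{poly}(n)$. Deciding which is QMA-hard [20]. Add one qubit and take $O=|1\rangle\langle1|\otimes(H-b)$, so that $\mathcal L(0)=0$. In the second case, $\theta=0$ is a global minimum. In the first, by Theorem 1, it is not even a local minimum once $L$ is a large enough polynomial. Hence it is QMA-hard to decide whether the identity initialization admits local descent.

### B. The depth at which a pocket opens

For diagonal costs we can locate the transition. The proof is in Appendix C.

**Theorem 2.** *Let $O$ be diagonal, and let $c$ be a center whose output $z$ is suboptimal.*

*(a) If $L\le\ell(z)/2$, then $c$ is a local minimum. Every continuous path from $c$ to a point of lower loss reaches a loss of at least $E(z)+\Delta^2/[4(\Delta+\Gamma)]$.*

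*(b) If $L\ge C\ell^*(z)$, then $c$ is not a local minimum.*

At its centers, the ansatz therefore has the local optima of a classical search that may rewrite any $\Theta(L)$ consecutive bits. Such a search has $2^{\Theta(L)}$ moves per interval, although the circuit has only $3nL$ parameters. Part (a) is a light-cone bound. Part (b) says that arbitrarily small angles saturate it up to a constant.

Local descent need not lead anywhere useful, so we also construct complete paths (Appendix D).

**Theorem 3.** *Let $O$ be any observable, and let $c,c'$ be centers with outputs $z,z'$. If $L\ge C\operatorname{span}(z,z')$, there is a continuous path from $c$ to $c'$ along which $\mathcal L$ is monotone.*

In particular, let $O$ be diagonal and $L\ge Cn$. Then no suboptimal center is a local minimum, and every center has a nonincreasing path to the global optimum.

### C. Why training can still stop

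These results do not make MaxCut easy. The next theorem, proved in Appendix E, gives two reasons.

**Theorem 4.** *Let $O$ be diagonal, and let $c$ be a center whose output $z$ is suboptimal, with $\ell(z)\ge2$.*

*(a) Let $k=\lfloor\ell(z)/2\rfloor$. At every depth, if $r=\|\theta-c\|_1\le2\sqrt{\Delta/(\Delta+\Gamma)}$, then*

$$
\mathcal L(\theta)\ge E(z)-2n(\Delta+\Gamma)\frac{(2r)^k}{k!}.
$$

*(b) If $c$ is a Pauli center and $\ell(z)\ge C\log(2L)$, then every neighborhood of $c$ contains a local minimum with output $|z\rangle$.*

Part (b) shows that idleness in Theorem 1 cannot be weakened to approximate idleness, however small the tolerance. Local minima of analytic functions are stable under gradient flow [21]. A Gaussian initialization around $c$ therefore has positive probability of never flowing below $E(z)$.

**Example 2 (Three-regular MaxCut).** Let $n=8m$ and $O=\sum_{(u,v)}Z_uZ_v$, summed over the edges of $m$ disjoint cubes. Place vertex $v\in\{0,\dots,7\}$ of cube $i\in\{1,\dots,m\}$ at site $vm+i$. Color each cube by the parity of two of its three coordinates, or by the complement. This gives $6^m$ cuts, each with two thirds of the optimal size.

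In each of these cuts, every vertex has two of its three edges cut. An interval of $m$ sites meets each cube only once, so $\ell(z)>n/8$. For $L\le n/16$, all the corresponding centers are therefore enclosed by barriers, which shows that linear depth is necessary in general. For $Cn\le L\le2^{n/(8C)-1}$, none of them is a local minimum and each has a nonincreasing path to the maximum cut. Yet the Pauli centers among them are limits of spurious local minima.

## IV. Discussion

The centers identified in Ref. [8] can be separated by barriers only up to linear depth. Beyond that, the obstacle to leaving a bad pocket is of a different kind. Its exit may appear only at order $\Omega(n)$ in the displacement, and true local minima may lie arbitrarily close by. An optimizer that stops at different energies is thus not, by itself, evidence of separate valleys.

Our theorems describe the geometry at and near the centers. They do not give an efficient training algorithm, nor a bound on the probability that a typical run is trapped. We have not optimized $C$, so they do not decide on which side of the threshold the $L=n\le16$ simulations of Ref. [8] lie. Finding that constant, and the Gaussian measure of the basins in Theorem 4(b), remain open problems.

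## Appendix A: Small-angle formalism

We call $Y_j$, $Z_j$ and

$$
K_j=VY_jV=Z_{j-1}Y_jZ_{j+1}
$$

the *generators*. Factors on sites $0$ and $n+1$ are omitted throughout. A *step* is a product $\prod_jR_{P_j}(\varphi_j)$, where $P$ is one of the letters $Y,Z,K$. A *word* of depth $d$ is a product of $d$ steps.

Since $V^2=\mathbb 1$, two consecutive layers implement any step. Its angles go in the first layer for $Y$ or $Z$, and in the $Y$ gates of the second layer for $K$. All other angles are zero. The following lemma gives a similar statement near any idle block.

**Lemma 1.** *Suppose that the last $4d$ layers of $\theta$ are idle. For every neighborhood of $\theta$ there is $\eta>0$ with the following property. For every word $W$ of depth $d$ with angles in $(-\eta,\eta)$, some $\theta'$ in the neighborhood satisfies $U(\theta')=WU(\theta)$.*

*Proof.* Let $\mathcal N$ be the group generated by the $X_j$, the $Z$ rotations and phases. It consists of tensor products of single-qubit gates, contains every idle $R_l$, and is normalized by $V$. Hence the part of the circuit following $R_l$ in the idle block lies in $V^{L-l+1}\mathcal N$.

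Shift $\alpha_{l,j}$ by $a_j$ and $\beta_{l,j}$ by $b_j$, and move the change to the output. It becomes

$$
V^{L-l+1}\Big[\prod_jR_{Z_j}(\pm a_j)R_{A_{l,j}}(b_j)\Big]V^{L-l+1},\tag{A1}
$$

where $A_{l,j}$ is a fixed unit combination of $X_j$ and $Y_j$. Changes in several layers multiply in their time order.

Any four consecutive layers include two of each parity. Those with $L-l+1$ even will give a $Y$ or $Z$ step, and the other two a $K$ step. It suffices to show that

$$
(a,b,a',b')\mapsto R_Z(a)R_A(b)R_Z(a')R_{A'}(b')
$$

maps every neighborhood of $0$ onto a neighborhood of $\mathbb 1$ in $SU(2)$. If $A'\ne\pm A$, its differential at $0$ is onto. If $A'=\pm A$, the point $(0,b,0,\mp b)$ maps to $\mathbb 1$. The differential there reaches $Z$, $A$ and $R_A(b)ZR_A(-b)$, which are independent for $0<b<\pi$. The submersion theorem finishes both cases. ∎

We call a Hermitian $G$ *available at depth $d$* if, for every $\eta>0$ and all small real $t$, there are words $W(t)$ of depth $d$ with angles in $(-\eta,\eta)$ such that

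$$
W(t)=\mathbb 1-itG+O(t^2).
$$

The implied constant may depend on $\eta$. A real linear combination of available operators is available, and the depths add.

Let $\theta$ be a local minimum whose last $4d$ layers are idle. Write $\psi=\psi(\theta)$ and $H=O-\mathcal L(\theta)$, and let $G$ be available at depth $d$. By Lemma 1, for small enough $\eta$ we have $\langle\psi|W(t)^\dagger HW(t)|\psi\rangle\ge0$ for small $t$. Expanding in $t$ gives

$$
\langle\psi|[G,H]|\psi\rangle=0,\tag{A2}
$$

$$
\langle\psi|GHG|\psi\rangle\ge0\quad\text{if }H\psi=0.\tag{A3}
$$

We also need exact rotations about local Pauli strings. Let

$$
\varphi(s)=2\arcsin(s^7/\sqrt2),
$$

which increases from $0$ to $\pi/2$ on $[0,1]$.

**Lemma 2.** *Let $Q$ be a Pauli string with the same support as a generator. Then $R_Q(\varphi(s))$ equals a word $W_Q(s)$ of bounded depth that uses only this generator and single-qubit generators on its support. The angles are analytic on $[0,1]$ and vanish at $s=0$.*

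*Proof.* Let $P,P'$ be anticommuting Paulis with $Q=-iPP'$. Then

$$
R_P(a)R_{P'}(b)R_P(-a)=\cos\tfrac b2-i\sin\tfrac b2\,(P'\cos a+Q\sin a).
$$

Multiply on both sides by $R_{P'}(-d)$, where $d=\arctan(\tan\frac b2\cos a)$. This removes the $P'$ term and preserves the $Q$ term. For $|b|\le\pi/2$, the result is $R_Q(\vartheta)$ with $\sin\frac\vartheta2=\sin\frac b2\sin a$.

Say that $\vartheta(s)$ has order $k$ if it is analytic, $|\vartheta|\le\pi/2$, and $|\sin\frac\vartheta2|\le s^k/\sqrt2$ on $[0,1]$. Given such a function with $k\ge1$, take $a=\pi s/2$ and solve for $b$. The singularity at $s=0$ is removable. Since $\sin a\ge s$ and $|d|\le|b|/2$, both $b$ and $d$ have order $k-1$.

Taking $P=\pm Y_j$ exchanges the letters $X$ and $Z$ at site $j$, and $P=\pm Z_j$ exchanges $X$ and $Y$. At most six such reductions lead from $Q$ to the generator. Since $\varphi$ has order seven, all final angles vanish at $s=0$. ∎

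If $Q$ is itself a generator, we take $W_Q(s)$ to be a single rotation.

Now let $\{j,u,v\}$ be the support of a $K$ generator, in any order, and let $Q=Y_jZ_uZ_v$. The *parity gadget* with target $j$ and controls $u,v$ is

$$
F(\tau,s)=R_{Y_j}(\tau)\,W_Q(s)^\dagger.\tag{A4}
$$

When the controls are in a basis state, it rotates the target by $\tau-\varphi(s)$ if $x_u=x_v$, and by $\tau+\varphi(s)$ otherwise. A missing control counts as $0$. Thus $F(\varphi(s),s)$ fixes $|0^n\rangle$ for all $s$. At $s=1$ it adds $x_u+x_v$ to $x_j$ modulo 2, up to a sign.

## Appendix B: Proof of Theorem 1

Say that an operator has *size* $(r,m)$ if it is a complex linear combination of $r$ operators $WPW^\dagger$. Here $P$ is a generator and $W$ is a product of at most $m$ rotations about generators, with arbitrary angles.

**Lemma 3.** *If $B$ has size $(r,m)$, then $B+B^\dagger$ is available at depth $r(2m+1)^2$.*

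*Proof.* The operator $B+B^\dagger$ is a real combination of the same conjugates, so it suffices to treat one $WPW^\dagger$. Write $W=u_m\cdots u_1$ with angles in $[-\pi,\pi]$, and replace each $u_g$ by $(1-s)\mathbb 1+su_g$. For small real $s$, this is a positive multiple of a rotation about the same generator, with an angle tending to zero with $s$.

Call the resulting product $M(s)$. Then $M(s)PM(s)^\dagger$ is a polynomial of degree at most $2m$ in the real variable $s$. Lagrange interpolation from $2m+1$ nodes near zero, evaluated at $s=1$, gives

$$
WPW^\dagger=\sum_{i=0}^{2m}c_iW_iPW_i^\dagger .
$$

The $c_i$ are real, and the angles of each $W_i$ are as small as we like. The word $\prod_iW_iR_P(2c_it)W_i^\dagger$ has the required expansion. ∎

**Lemma 4.** *Every gate on at most two qubits is, up to phase, a product of $O(n^2)$ rotations about generators.*

*Proof.* Euler angles give all single-qubit gates. Hence each Pauli string with the support of some $K_j$ is conjugate to $K_j$ by $O(1)$ rotations. Moreover, $R_{Z_jX_{j+1}Z_{j+2}}(\pi/2)$ conjugates $Z_jZ_{j+1}$ to $\pm Y_{j+1}Z_{j+2}$. Starting from $K_1=Y_1Z_2$, we reach every $Z_jZ_{j+1}$ with $O(n)$ rotations. Gates on neighboring qubits therefore cost $O(n)$, and swaps give the claim. ∎

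We now prove the theorem. Let $\theta$ be the local minimum, $\psi=\psi(\theta)$ and $H=O-\mathcal L(\theta)$.

*Step 1: $\psi$ is an eigenvector.* Every nonidentity Pauli string $P$ is conjugate to $Z_1$ by $O(n)$ Clifford gates. By Lemmas 3 and 4, it is available at depth $\mathrm{poly}(n)$. Equation (A2) gives $\operatorname{Tr}(P\,[H,|\psi\rangle\langle\psi|])=0$ for all such $P$. The commutator is traceless, so it vanishes and $H\psi=0$.

Suppose now that $\mathcal L(\theta)>E_0+\epsilon$, which forces $\epsilon<2\Lambda$. Let $\phi$ be a normalized ground state. It is orthogonal to $\psi$.

*Step 2: a transition operator.* Choose $y$ maximizing $|\psi_y|$. For $x\ne y$, the vector

$$
\chi_x=\overline{\psi_y}\,|x\rangle-\overline{\psi_x}\,|y\rangle
$$

is orthogonal to $\psi$ and satisfies $\|\chi_x\|^2\le2|\psi_y|^2$. In addition,

$$
\sum_{x\neq y}|\langle\phi|\chi_x\rangle|^2=\|\psi_y\phi-\phi_y\psi\|^2\ge|\psi_y|^2 .
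$$

So for some $x$, the unit vector $\chi\propto\chi_x$ has $|\langle\phi|\chi\rangle|^2\ge2^{-n-1}$.

Let $\chi^\perp$ complete $\chi$ to an orthonormal basis of the plane of $|x\rangle$ and $|y\rangle$. Since $\psi_y\ne0$, we have $\langle\chi^\perp|\psi\rangle\ne0$. The operator $A=|\chi\rangle\langle\chi^\perp|/\langle\chi^\perp|\psi\rangle$ then satisfies

$$
A\psi=\chi,\qquad A^\dagger\psi=0.\tag{B1}
$$

We claim that $A$ has size $(4,\mathrm{poly}(n))$. Let $J=\mathbb 1-2|y\rangle\langle y|$. For a Pauli string $\Sigma$ with $\Sigma|y\rangle=\omega|x\rangle$,

$$
\Sigma-J\Sigma J=2\big(\omega|x\rangle\langle y|+\bar\omega|y\rangle\langle x|\big).
$$

One string with $\omega=1$ and one with $\omega=\pm i$ yield $|x\rangle\langle y|$. A unitary acting only on the plane of $|x\rangle$ and $|y\rangle$ conjugates this to a multiple of $A$. That unitary and $J$ are two-level unitaries. Every two-level unitary is an exact product of $\mathrm{poly}(n)$ single-qubit and CNOT gates, without ancillas [22]. Lemma 4 proves the claim.

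*Step 3: filtering.* Write $\operatorname{ad}(B)=[O,B]$, and for real $s$ define

$$
T(s)=\prod_{g=1}^N(\mathbb 1-ish_gP_g),\qquad \mathcal T_s(B)=T(s)BT(s)^\dagger .
$$

The operator $T(s)$ is a positive multiple of a product of $N$ Pauli rotations. The map $\mathcal T_s=\mathrm{id}-is\operatorname{ad}+O(s^2)$ is a polynomial in $s$ of degree at most $2N$. Consequently, the coefficient of $s^j$ in $(\mathcal T_s-\mathrm{id})^j(A)$ is exactly $(-i)^j\operatorname{ad}^j(A)$.

Fix an integer $k$ and $2Nk+1$ distinct real nodes $s_i$. By interpolation, each of $A,\operatorname{ad}(A),\dots,\operatorname{ad}^k(A)$ lies in the linear span of the operators $\mathcal T_{s_i}^{\,j}(A)$ with $j\le k$. So for any real polynomial $f$ of degree $k$, the operator $B=f(\operatorname{ad})(A)$ has size

$$
\big(4(k+1)(2Nk+1),\ (Nk+1)\,\mathrm{poly}(n)\big).
$$

By Lemma 3, $G=B+B^\dagger$ is available at depth $N^3k^4\,\mathrm{poly}(n)$.

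Since $H\psi=0$, every operator $D$ satisfies $\operatorname{ad}(D)\psi=HD\psi$. Also $B^\dagger=f(-\operatorname{ad})(A^\dagger)$. Equation (B1) therefore gives

$$
G\psi=f(H)A\psi+f(-H)A^\dagger\psi=f(H)\chi .
$$

*Step 4: negative curvature.* Take $f(\omega)=(1-\omega/2\Lambda)^k$. The spectrum of $H$ lies in $[-2\Lambda,2\Lambda]$, and $|f|\le1$ on its nonnegative part. The eigenvalue of $\phi$ is below $-\epsilon$. Using $1+u\ge2^u$ on $[0,1]$,

$$
\langle\psi|GHG|\psi\rangle\le2\Lambda-\epsilon\,2^{-n-1}\Big(1+\frac\epsilon{2\Lambda}\Big)^{2k}\le2\Lambda-\epsilon\,2^{k\epsilon/\Lambda-n-1}.
$$

This is negative for $k=\lceil(\Lambda/\epsilon)(n+3+\log_2(\Lambda/\epsilon))\rceil$. It contradicts Eq. (A3) once $L_0$ is at least four times the depths used in Steps 1 and 3. Those depths are polynomial in $n$, $N$ and $\Lambda/\epsilon$. ∎

## Appendix C: Proof of Theorem 2

### 1. Shallow circuits

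Measure $\psi(\theta)$ in the computational basis, with outcome $x$. Put $\ell=\ell(z)$ and

$$
p=\Pr[x\ne z],\qquad q=\Pr[\operatorname{span}(x,z)\ge\ell].
$$

The definitions of $\Delta$ and $\Gamma$ give

$$
\mathcal L(\theta)-E(z)\ge\Delta p-(\Delta+\Gamma)q.\tag{C1}
$$

Let $A_i$ be the event that the leftmost disagreement with $z$ is at site $i$. Let $B_i$ be the event that there is a disagreement at some site $\ge i+\ell-1$. Then

$$
q=\sum_i\Pr[A_i\cap B_i],\qquad\sum_i\Pr[A_i]\Pr[B_i]\le p^2.\tag{C2}
$$

The last $V$ is diagonal, and each earlier one widens a light cone by one site. Thus $A_i$ depends on input sites $\le i+L-1$, and $B_i$ on input sites $\ge i+\ell-L$. For $\ell\ge2L$ the two events are independent, so $q\le p^2$.

By Eq. (C1), $\mathcal L\ge E(z)$ whenever $p\le\Delta/(\Delta+\Gamma)$. Since $p=0$ at $c$, this center is a local minimum. A path to lower loss must cross $p=\Delta/[2(\Delta+\Gamma)]$, where Eq. (C1) gives the stated barrier.

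### 2. Deep circuits

Choose $x$ with $E(x)<E(z)$ and $\operatorname{span}(x,z)=\ell^*(z)$. Enclose the disagreements in an interval $[a,b]$ of length $m\le\ell^*(z)+1$ such that $b-a$ is even or $b=n$. Let $Q$ be the Pauli string with $X$ on the disagreements and $Z$ elsewhere in $[a,b]$. Then

$$
\langle z|Q\,(O-E(z))\,Q|z\rangle=E(x)-E(z)<0 .
$$

By Eq. (A3), it suffices to show that $Q$ is available at depth $O(m)$.

Consider the $m$ operators $X_a,K_{a+1},X_{a+2},K_{a+3},\dots$. Consecutive ones anticommute, and all other pairs commute. Their product has support exactly $[a,b]$. Conjugating by single-qubit Cliffords gives strings $P_1,\dots,P_m$ with the same supports and relations, and with $P_1\cdots P_m\propto Q$.

These are the defining relations of the elements $i\gamma_{j-1}\gamma_j$ in the even Clifford algebra of Majorana operators $\gamma_0,\dots,\gamma_m$. So $i\gamma_{j-1}\gamma_j\mapsto P_j$ gives a representation of $\mathfrak{so}(m+1)$. In it, $P_j$ generates rotations of the coordinate plane $(j-1,j)$, and $Q$ generates those of the plane $(0,m)$.

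By QR decomposition with Givens rotations, a fixed triangular arrangement of rotations in adjacent planes maps onto $SO(m+1)$. It has $2m-1$ rounds of commuting rotations. By Sard's theorem, its differential is onto at some point. By analyticity such points are dense, so there is one, $\vartheta$, arbitrarily close to $0$. If $M$ is the corresponding product of rotations $R_{P_j}$, some direction $v$ therefore satisfies

$$
M(\vartheta+tv)M(\vartheta)^\dagger=\mathbb 1-itQ+O(t^2).
$$

Split each round according to $j$ modulo 3, so that the supports within a group are disjoint. By Lemma 2, each small rotation $R_{P_j}$ is a word of bounded depth with small angles on the support of $P_j$. For negative angles we use the inverse word. The words within a group run in parallel, so the total depth is $O(m)$. ∎

## Appendix D: Proof of Theorem 3

*Centers with the same output.* The $Z$ angles of a center only affect the global phase, so first move them to zero. Next vary the $Y$ angles of one qubit $j$. The other qubits stay in basis states throughout the circuit, so each $V$ acts on qubit $j$ as $\mathbb 1$ or $Z$. Its output is $R_Y(\sum_l\pm\beta_{l,j})|0\rangle$, with fixed signs. Keeping this sum constant, transfer all of it to the last layer.

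Doing this for each $j$ in turn joins any center with output $z$, at constant loss, to a standard center $c_z$. The only nonzero angles of $c_z$ are $\beta_{L,j}=\pi z_j$. It remains to join $c_z$ to some center with output $z'\ne z$.

*Different outputs.* Let $S$ be the set where $z$ and $z'$ differ, with $a=\min S$ and $b=\max S$. Place the following word in the first $O(b-a+1)$ layers, leaving the last layer as in $c_z$. Begin with $R_{Z_a}(\delta)R_{Y_a}(t)$. Then, for $j=a,\dots,b-1$:

1. Apply the gadget (A4) with target $j+1$ and controls $j,j+2$.
2. If $j\notin S$, apply the gadget with target $j$ and controls $j+1,j+2$.

With all gadgets at $(\tau,s)=(\pi/2,1)$, they fix $|0^n\rangle$ and send a single $1$ at site $a$ to the indicator string of $S$. On this second branch, the controls of every gadget have odd parity.

The path has three legs.

First keep $t=0$, move $\delta$ to a value fixed below, and raise $s$ from $0$ to $1$ with $\tau=\varphi(s)$. The output remains $|z\rangle$.

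Next raise $t$ from $0$ to $\pi$. The output is

$$
\cos\tfrac t2\,|z\rangle+e^{i(\delta+\delta_0)}\sin\tfrac t2\,|z'\rangle
$$

for a constant $\delta_0$. Choose $\delta$ so that $\operatorname{Re}(e^{i(\delta+\delta_0)}\langle z|O|z'\rangle)=0$. The loss is then $\cos^2\frac t2\,\langle z|O|z\rangle+\sin^2\frac t2\,\langle z'|O|z'\rangle$, which is monotone.

Finally lower $s$ to $0$ with $\tau=\pi-\varphi(s)$. Only the second branch is present, and each gadget still rotates its target by $\pi$. The output remains $|z'\rangle$. At the end all $Y$ angles are $0$ or $\pi$, so we have reached a center. ∎

## Appendix E: Proof of Theorem 4

### 1. Flatness

Use the notation of Appendix C, and let $f_i=\Pr[A_i\cap B_i]-\Pr[A_i]\Pr[B_i]$.

Suppose that at most $k-1$ angles differ from their values at $c$. Moving the changes to the output as in Eq. (A1), the state is obtained from $|z\rangle$ by at most $k-1$ gates, each on at most three consecutive sites. These gates cross at most $2k-2\le\ell-2$ bonds. There are $\ell-1$ bonds between sites $i$ and $i+\ell-1$, so the state factorizes across one of them and $f_i=0$. Hence all Taylor coefficients of $f_i$ at $c$ of degree below $k$ vanish.

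Along the segment $c+t(\theta-c)$, the $j$th derivative of any probability is at most $r^j$ in absolute value. Indeed, each partial derivative inserts a commutator with half a Pauli. The Leibniz rule and Taylor's theorem give $|f_i|\le2(2r)^k/k!$. By Eq. (C2),

$$
q\le p^2+2n(2r)^k/k!.
$$

Also $p\le\|\psi(\theta)-\psi(c)\|^2\le r^2/4\le\Delta/(\Delta+\Gamma)$. Equation (C1) now proves (a).

### 2. Local minima near a Pauli center

Commuting the Pauli gates of $c$ to the output changes the signs of some displacements and replaces $E(x)$ by $E(x\oplus z)$. We may therefore assume $c=0$ and $z=0^n$.

We will divide the chain with *wall* qubits. Next to each wall we run a circuit that fixes the all-zero state but records the layer in which the wall is flipped. The record prevents flips in different layers from canceling one another.

*Layout.* Let $\nu=\lceil\log_2L\rceil+2$, and let $T=O(\nu)$ be an even integer fixed below. A wall $w$ has a *counter* on sites $w-2T,\dots,w-1$ and a *register* on sites $w+1,\dots,w+\nu+2$. One spacer qubit is added at each outer end. This unit has $D=2T+\nu+5$ sites.

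Tile the chain with $\lfloor n/D\rfloor$ units. The walls divide the other sites into *blocks*, each shorter than $2D$. For large $C$, the hypothesis gives $\ell(z)\ge4D$.

We now define an analytic curve $\theta(s)$, $s\in[0,1]$, with $\theta(0)=0$. Each wall has $\alpha_{l,w}=\zeta s$ in every layer, for a constant $\zeta$. Angles not mentioned are zero. In particular, walls and spacers stay in basis states, so the counters and registers evolve separately.

A *pulse* on site $j$ in layer $l<L$ sets $\beta_{l,j}=\pi s/2$ and $\beta_{l+1,j}=-\pi s/2$. Suppose that the neighbors of $j$ are in basis states during the intervening $V$. The pulse does nothing if they agree. At $s=1$, it flips $j$ up to a sign if they differ. In terms of bond variables, meaning sums of adjacent bits modulo 2, it then swaps the two bonds at $j$. A parity gadget whose target is the middle site does the same.

*The counter.* In each layer $l<L$, pulse the sites $w-i$ with $1\le i\le2T$ and $i\equiv l\pmod2$.

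Take $s=1$ and flip the wall in layer $l$. This excites the bond between $w$ and $w-1$. After waiting at most one layer, the excitation moves away by one bond per layer. If $2\le l'-l\le2T$, it is no longer on its initial bond when layer $l'$ begins. The subsequent evolution permutes basis states, so flips in layers $l$ and $l'$ leave different final counter states.

*The register.* Write $d_i=x_{w+i}+x_{w+i+1}$ for $0\le i\le\nu+2$. Divide the first $MT$ layers into $M=\lfloor L/T\rfloor$ epochs. Epoch $m$ starts with a pulse on $w+1$, which at $s=1$ swaps $d_0$ and $d_1$. Its other $T-2$ layers contain gadgets $F(\varphi(s),s)$ that, at $s=1$, add $d_1$ to both $d_2$ and $d_{2+i(m)}$. Here $i(m)\in\{1,\dots,\nu\}$ is the bit changed at step $\lceil m/2\rceil$ of a $\nu$-bit Gray code.

This operation takes $O(\nu)$ gadgets, which fixes $T$. Indeed, the gadget with target $w+2$ and controls $w+3,w+4$ adds $d_3$ to $d_1$ and $d_2$. We conjugate it by adjacent swaps of $d_1,\dots,d_{\nu+2}$. None of these gadgets rotates site $w+1$, so the wall contributes only phases while they run.

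Take $s=1$ and flip the wall in layer $l$. Let $m$ be the first epoch starting in a layer $\ge l$, with $m=M+1$ if there is none. Then $d_1=1$ during the additions of epochs $m,m+2,\dots$, and during no others. The final pair $(d_0,d_1)$ determines the parity of $m$. For two values of $m$ with equal parity, the final strings $(d_3,\dots,d_{\nu+2})$ differ by a nonempty run of consecutive Gray code steps, which is nonzero. So the register determines $m$. Flips more than $2T$ layers apart have different values of $m$.

*Independence.* For every $s$, the pulses and gadgets fix the all-zero state, so $\psi(\theta(s))=|0^n\rangle$. Consider

$$
v_l(s)=\frac{\partial\psi}{\partial\beta_{l,w}}\Big|_{\theta(s)},\qquad l=1,\dots,L .
$$

This is the output with $-iY_w/2$ inserted in layer $l$. Up to a common phase,

$$
v_l(1)=\tfrac12\,\omega_l\,e^{-i\zeta l}\,|x^{(l)}\rangle,
$$

with phases $\omega_l$ independent of $\zeta$. The counter and register ensure that $x^{(l)}\ne x^{(l')}$ whenever $|l-l'|\ge2$. Choose $\zeta$ so that no ratio of consecutive coefficients is real, for any wall. The vectors $v_l(1)$ are then linearly independent over $\mathbb R$.

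Their real Gram determinant is analytic in $s$ and nonzero at $s=1$. It is therefore nonzero for all sufficiently small $s>0$. Fix such an $s$, valid for every wall, and set $\theta^*=\theta(s)$. This point can be taken arbitrarily close to $0$.

*Local minimality.* Write a point near $\theta^*$ as $(b,\xi)$, where $b=(b_w)_w$ collects the $Y$ angles of the walls and $\xi$ collects all other angles. Uniformly in $\xi$,

$$
\psi(b,\xi)=\psi_0(\xi)+\sum_w\psi_w(b_w,\xi)+O(|b|^2),
$$

where $\psi_w$ is linear in $b_w$.

In $\psi_0$ all walls are $0$, and the state is a product over blocks. In $\psi_w$ exactly one wall, namely $w$, is $1$. The blocks not adjacent to $w$ have the same tensor factors in $\psi_w$ as in $\psi_0$. By independence and continuity, $\|\psi_w\|\ge\lambda|b_w|$ near $\theta^*$ for some $\lambda>0$.

Let $\mu$ be the norm of the component of $\psi_0$ orthogonal to $|0^n\rangle$. This component, the $\psi_w$ and $|0^n\rangle$ are mutually orthogonal. Hence

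$$
\sqrt p\ge\sqrt{\mu^2+\lambda^2|b|^2}-O(|b|^2),
$$

and so $\mu^2+|b|^2=O(p)$ near $\theta^*$.

Now project onto strings of span at least $\ell(z)\ge4D$. In $\psi_0$, such a string requires two excited blocks, so the projection has norm $O(\mu^2)$. In $\psi_w$, it requires an excited block not adjacent to $w$, so the norm is $O(\mu|b|)$. The remainder contributes $O(|b|^2)$.

Thus $q=O(p^2)$. Equation (C1) gives

$$
\mathcal L-E(z)\ge\Delta p-O(p^2)\ge0
$$

near $\theta^*$, with equality at $\theta^*$. So $\theta^*$ is a local minimum. ∎
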